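# An Inverse Approximation Theorem for Random ReLU Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of small norm in the reproducing kernel Hilbert space (RKHS) of random ReLU features can be approximated by few such features. We prove the converse. If $N$ random ReLU features with unrestricted outer weights approximate a bounded target, then so does a function whose RKHS norm is polynomial in $N$ and the dimension. The theorem holds for each individual target, and for every data distribution that does not concentrate on thin slabs or does not concentrate on small balls. It also holds, with the same shallow RKHS, when the features are all the neurons of a random ReLU network of any constant depth. Thus, up to polynomial factors, the RKHS norm determines the number of features that a target needs, and neither large outer weights nor additional random layers help. As an application, we show that a function of one coordinate of the cube requires exponential width at every constant depth. We also show that the converse fails exponentially for random Fourier features.

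## 1 Introduction

A random features model is a neural network whose hidden weights are drawn at random and frozen, so that only the outer weights are fitted (Rahimi and Recht, 2007). Such models are usually analyzed through their RKHS, because a function of norm $R$ is approximated to error $\epsilon$ by $O(R^2/\epsilon^2)$ features (Rahimi and Recht, 2008; Bach, 2017b).

Sun, Gilbert and Tewari (2018) asked when the span of randomly chosen features contains a good approximator of a given target. They gave sufficient conditions by way of the RKHS, and showed that some composite functions are far from every ReLU RKHS function of moderate norm. They also proposed studying random features with a composition structure.

The span of the features, however, contains combinations with arbitrarily large coefficients. These can cancel and leave a function that has nothing to do with a moderate RKHS ball. This raises the question: *if few random ReLU features, shallow or deep, approximate a target, must the target be close to a function of small RKHS norm?* We show that the answer is yes.

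Earlier results in this direction need special structure.

- Ghorbani et al. (2021) determine the error of random features for uniform data on a high-dimensional sphere. Mei, Misiakiewicz and Montanari (2022) extend this under hypercontractivity and spectral gap assumptions. Jacot et al. (2020) and Defilippis, Loureiro and Misiakiewicz (2024) relate random features to kernel ridge regression when the features are Gaussian or satisfy concentration assumptions. These are the closest results to ours, and they are sharper where they apply. We assume nothing about the eigenvalues or eigenfunctions of the kernel.
- Classical inverse theorems for networks on spheres (Mhaskar et al., 2010) concern the uniform measure in fixed dimension.
- Yehudai and Shamir (2019) prove that approximating a single neuron requires many features or large weights. Kamath, Montasser and Srebro (2020) remove the second alternative, and Hsu et al. (2021) prove related width bounds. These arguments need a large, nearly orthogonal family of targets, and they reach a specified target through symmetry.
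- For deep random features, Daniely, Frostig and Singer (2016) and Takhanov (2024) prove direct approximation theorems. Bietti and Bach (2021) show that deep and shallow ReLU kernels have essentially the same spectral decay on the sphere. None of this bounds what the span of a finite random network can do.

The difficulty is that ReLU features can be arbitrarily ill-conditioned. Clustered data produce exact and near-exact linear dependencies among them, so the given outer weights cannot simply be bounded. We show that every such dependency has a geometric cause, which can be removed by localizing the data.

Our contributions are the following.

1. We prove an inverse approximation theorem for random ReLU networks of every constant depth, with an exponent independent of the dimension (Theorem 1). It makes the number of features polynomially equivalent to the RKHS norm (Corollary 1). It also reduces deep random features with arbitrary outer weights to shallow ones with bounded outer weights (Corollary 2).
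2. We prove a depth separation for random features that needs no weight restriction and no large symmetry orbit (Proposition 1).
3. We show that some hypothesis on the data is necessary, and that the theorem is false for random Fourier features (Proposition 2).

Section 2 fixes notation, and Sections 3, 4 and 5 present these three results. The proofs are in the appendices.

## 2 Preliminaries on Random Features

Let $\mathbb P$ be a probability measure on the ball of radius $r$ about the origin of $\mathbb R^d$. Unless indicated otherwise, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2(\mathbb P)$, and $|\cdot|$ is the Euclidean norm. Write $\sigma(t)=\max(0,t)$, and let $\tau_d$ be the uniform distribution on $\mathbb S^d$.

The RKHS $\mathcal H$ of random ReLU features consists of the functions
$$g(x)=\int a(\omega)\,\sigma(\omega\cdot(x,1))\,d\tau_d(\omega).$$
Its norm $\|g\|_{\mathcal H}$ is the least possible value of $\|a\|_{L^2(\tau_d)}$. Take the minimizing $a$, draw $\omega_1,\dots,\omega_n$ independently from $\tau_d$, and put $c_i=a(\omega_i)/n$. A variance computation gives the direct theorem:
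$$\mathbb E\Big\|g-\sum_{i=1}^n c_i\sigma(\omega_i\cdot(x,1))\Big\|^2\le\frac{(1+r^2)\|g\|_{\mathcal H}^2}{n},\qquad \mathbb E\sum_{i=1}^n c_i^2=\frac{\|g\|_{\mathcal H}^2}{n}.\tag{1}$$

For deep features, let $W_1\in\mathbb R^{N\times(d+1)}$ and $W_2,\dots,W_L\in\mathbb R^{N\times N}$ have independent standard Gaussian entries. Define
$$\zeta_0(z)=z,\qquad \zeta_\ell(z)=N^{-1/2}\sigma(W_\ell\,\zeta_{\ell-1}(z)).$$
Let $\mathcal V_{L,N}$ be the span of all $LN$ hidden neurons, that is, of the coordinates of $x\mapsto\zeta_\ell((x,1))$ for $1\le\ell\le L$. By homogeneity, $\mathcal V_{1,N}$ is the span of $N$ random ReLU features drawn from $\tau_d$.

Fix $\alpha\in(0,1]$.

**Definition 1.** The measure $\mathbb P$ is *$K$-regular* if $\mathbb P(|u\cdot(x,1)|\le t)\le Kt^\alpha$ for all $u\in\mathbb S^d$ and $t>0$. It is *$\eta$-spread* if every closed ball of radius $\alpha$ has mass at most $\eta$.

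Regularity holds with $K=\operatorname{poly}(d)$ whenever the one-dimensional marginals have polynomially bounded densities. In particular, it holds for an arbitrary bounded distribution after adding noise that is uniform on a cube of side $1/\operatorname{poly}(d)$. It allows any number of clusters, at many different scales.

The second condition covers discrete high-dimensional data. For example, the uniform measure on $\{\pm d^{-1/2}\}^d$ is $e^{-\Omega(d)}$-spread for $\alpha=1/2$.

## 3 Inverse Approximation by Random ReLU Features

**Theorem 1.** *There is a constant $C=C(L,r,\alpha)$ with the following property. Let $K\ge\max(N,d+1)$, and let $\mathbb P$ be either $K$-regular or $K^{-C}$-spread. If $L\ge2$, assume also that $N\ge\max(d+1,C\log K)$. Let $f$ be measurable with $|f|\le1$, and suppose that*
$$\Pr\big[\operatorname{dist}(f,\mathcal V_{L,N})\le\epsilon\big]\ge 1/K.$$
*Then there exists $g\in\mathcal H$ such that*
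$$\|g\|_{\mathcal H}\le K^C\qquad\text{and}\qquad\|f-g\|\le\epsilon+1/K.$$

The target need not be continuous, and the outer weights are unrestricted. The error $\epsilon$ is preserved with constant factor one, so the theorem also applies when the features explain only a small part of $f$.

Together with (1), this characterizes the number of features that a target needs. Define
$$N_f(\epsilon)=\min\{N\ge 1:\Pr[\operatorname{dist}(f,\mathcal V_{1,N})\le\epsilon]\ge\tfrac12\},\qquad R_f(\epsilon)=\inf\{\|g\|_{\mathcal H}:\|f-g\|\le\epsilon\}.$$

**Corollary 1.** *If $\mathbb P$ is $M$-regular and $|f|\le1$, then for all $\epsilon,\delta>0$,*
$$N_f(\epsilon+\delta)\le1+\frac{2(1+r^2)R_f(\epsilon)^2}{\delta^2},\qquad R_f(\epsilon+\delta)\le\big(N_f(\epsilon)+d+M+1/\delta\big)^{C(r,\alpha)}.$$

It also follows that composing a constant number of random layers gains at most a polynomial factor.

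**Corollary 2.** *Under the hypotheses of Theorem 1, draw $n\ge K^{C'}$ random ReLU features from $\tau_d$, where $C'=C'(L,r,\alpha)$. With probability at least $1-1/K$, some combination of them with $\sum_ic_i^2\le1$ is within $\epsilon+2/K$ of $f$.*

Both corollaries follow from Theorem 1, (1) and Markov's inequality. The constraint in Corollary 2 is of the kind used in Algorithm 1 of Sun et al. (2018). At polynomial width, the hypothesis class of that algorithm therefore competes with every linear readout of a constant-depth random network.

The proof of Theorem 1 has four steps.

1. *A redundant neuron has a margin* (Appendix A). Call a neuron redundant if it is very close to the span of the other neurons in its layer and of the earlier layers. We show that its kink stays away from most data points, on the scale of the smallest ball of non-negligible mass around each point. This is a version of the classical principle that a function supported on a half-line cannot be band-limited.
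2. *A random partition finds these scales* (Appendix B). A tree of random hyperplanes splits the data softly into polynomially many cells, each of about the right radius.
3. *On each cell, redundant neurons are linear* (Appendix C). They can be absorbed into the previous layer, while the remaining neurons have bounded coefficients. We repeat this down to the input layer.
4. *Averaging produces an RKHS function* (Appendix D). The resulting approximator has bounded coefficients over a rotation-invariant dictionary. Its expectation is close to a function of polynomial norm in $\mathcal H$.

We borrow leave-one-out distances from random matrix theory (Rudelson and Vershynin, 2008). The partition is a soft form of hyperplane hashing (Charikar, 2002), stopped adaptively as in Bawa, Condie and Ganesan (2005).

## 4 Depth Separation for Random Features with Unrestricted Weights

Theorem 1 turns lower bounds on the RKHS norm into lower bounds on width. Here is an example.

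**Proposition 1.** *Let $\mathbb P$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$, and let $f(x)=\sin(\pi d^{5/2}x_1)$. For every $L$ there is $c>0$ such that, for all large $d$ and all $d+1\le N\le e^{cd}$,*
$$\Pr\big[\operatorname{dist}(f,\mathcal V_{L,N})\le1/3\big]\le e^{-cd}.$$

Like the target of Sun et al. (2018), which comes from Daniely (2017), this $f$ is a composition of two functions of polynomial RKHS norm. One is linear and the other is smooth and univariate (see Bach, 2017a). However, its images under the symmetries of the cube span a space of dimension only $d$, so a dimension argument applied to that orbit cannot give a superpolynomial bound. Indeed, polynomially many axis-aligned neurons approximate $f$.

## 5 The Roles of the Data and of the Activation

**Proposition 2.** *Let $d=1$.*

*(a) Let $0<s\le1$, let $\mathbb P$ be uniform on $[-s,s]$, and let $f(x)=x/s$. Then $f\in\mathcal V_{1,2}$ with probability at least $1/16$, but $R_f(1/4)\ge1/(4s)$.*

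*(b) Let $\mathbb P$ be uniform on $[-1,1]$, and let $f(x)=\sin(\pi nx)$. Draw $100n$ standard Gaussian frequencies $\omega_i$. With probability $1-e^{-\Omega(n)}$, the span of the features $\sin(\omega_ix)$ and $\cos(\omega_ix)$ is within $e^{-n}$ of $f$. But every function within $1/4$ of $f$ has norm $e^{\Omega(n\log n)}$ in the RKHS of these features.*

Part (a) shows that Theorem 1 needs a hypothesis on the data, and that polynomial dependence on the regularity constant is unavoidable. Part (b) shows that large outer weights can take Fourier features exponentially far beyond their RKHS ball. So Theorem 1 is not a general fact about random features. Its proof uses the kink of the ReLU.

## 6 Conclusion

Up to polynomial factors, and under either of two weak conditions on the data, random ReLU networks of constant depth approximate only what the shallow RKHS approximates. Compositional random features that improve on this superpolynomially must leave the model studied here, for instance through growing depth, other activations or data-dependent weights.

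Our exponent is large and grows quickly with $L$, and we have not determined its optimal value. The argument is also specific to the squared loss. Whether an analogous theorem holds for classification error remains open.

## References

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017a.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017b.

M. Bawa, T. Condie and P. Ganesan. LSH forest: self-tuning indexes for similarity search. *WWW*, 2005.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

A. Daniely. Depth separation for neural networks. *COLT*, 2017.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

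L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

D. Hsu, C. Sanford, R. Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.

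H. Mhaskar, F. Narcowich, J. Prestin and J. Ward. $L^p$ Bernstein estimates and approximation by spherical basis functions. *Math. Comp.*, 2010.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

A. Rahimi and B. Recht. Uniform approximation of functions with random bases. *Allerton*, 2008.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

Y. Sun, A. Gilbert and A. Tewari. On the approximation capabilities of ReLU neural networks and random ReLU features. arXiv:1810.04374, 2018.

R. Takhanov. Multi-layer random features and the approximation power of neural networks. *UAI*, 2024.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## A Proof That Redundant Neurons Have a Margin

In the appendices, $c$ and $C$ denote positive constants that depend only on $L,r,\alpha$ and may change from line to line. Until Appendix D, we work with an arbitrary probability measure $\mu$ on $\mathbb S^d$, and we assume $N\ge d+1$. Closed Euclidean balls in $\mathbb S^d$ are written $B(z,\rho)$.

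Let $\mathcal E_\ell$ be the event that $\|W_j\|_{\rm op}\le3\sqrt N$ for all $j\le\ell$, and let $\mathcal E=\mathcal E_L$. The standard bound for Gaussian matrices gives $\Pr[\mathcal E^c]\le Le^{-N/2}$. On $\mathcal E_\ell$, the map $\zeta_\ell$ is $3^\ell$-Lipschitz and $|\zeta_\ell|\le3^\ell$ on the sphere.

Let $U_\ell$ be the span of the coordinates of $\zeta_0,\dots,\zeta_\ell$, so that $\dim U_\ell\le(L+1)N$. Write $\hat\zeta_\ell=\zeta_\ell/|\zeta_\ell|$.

**Lemma 1.** *There is $a=a(L)\in(0,1)$ such that for all $z,z'\in\mathbb S^d$ and $\ell\le L$, with probability at least $1-Ce^{-cN}$,*
$$|\zeta_\ell(z)|\ge a,\qquad|\zeta_\ell(z')|\ge a,\qquad|\hat\zeta_\ell(z)-\hat\zeta_\ell(z')|\ge a|z-z'|.$$

*Proof.* By homogeneity and iteration, it suffices to treat one layer $W$ and unit inputs $u$ and $u'=u\cos\theta+u^\perp\sin\theta$, where $\theta\in[0,\pi]$. For a row $w$ of $W$, put $(g,g')=(w\cdot u,w\cdot u^\perp)$.

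With probability at least $1-Ce^{-cN}$, both $|\sigma(Wu)|$ and $|\sigma(Wu')|$ lie in $[c\sqrt N,2\sqrt N]$, and each of the rectangles
$$[1,2]\times[2,3],\qquad[1,2]\times[0,\tfrac12],\qquad[-2,-1]\times[1,2]$$
contains $(g,g')$ for at least $cN$ rows.

Fix $\lambda\in\mathbb R$. Suppose $\theta\le\pi/2$. On the first two rectangles,
$$\sigma(w\cdot u')/\sigma(w\cdot u)=\cos\theta+(g'/g)\sin\theta.$$
Here $g'/g\ge1$ on the first rectangle and $g'/g\le\frac12$ on the second. So the ratio differs from $\lambda$ by at least $\frac14\sin\theta$ throughout one of them. If instead $\theta>\pi/2$, then $\sigma(w\cdot u)=0$ and $\sigma(w\cdot u')\ge1$ on the third rectangle.

In both cases $|\sigma(Wu')-\lambda\sigma(Wu)|\ge c\sqrt N|u-u'|$. Take $\lambda=|\sigma(Wu')|/|\sigma(Wu)|$ and divide by $|\sigma(Wu')|$. ∎

Fix an integer $k\ge2$, and put $\gamma=4^{-k}$. The *local scale* $\rho(z)$ is the smallest $\rho\in\{2,1,\frac12,\dots,\gamma\}$ such that $\mu(B(z,\rho))\ge e^{-40k}$.

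Fix a layer $\ell\ge1$. Write $\zeta=\zeta_{\ell-1}$, let $\omega_1,\dots,\omega_N$ be the rows of $W_\ell$, and set
$$\phi_i=\sigma(\omega_i\cdot\zeta),\qquad V_i=U_{\ell-1}+\operatorname{span}\{\phi_j:j\ne i\}.$$
The space $V_i$ does not depend on $\omega_i$. Call $i$ *redundant* if $\operatorname{dist}_\mu(\phi_i,V_i)\le e^{-10k}$. If $h=u+\sum_ja_j\phi_j$ with $u\in U_{\ell-1}$, then
$$|a_i|\le e^{10k}\|h\|_\mu\qquad\text{for every non-redundant }i.\tag{2}$$

**Lemma 2.** *There is $b=b(L)>0$ such that the following holds when $N\ge Ck$. If $\xi\sim\mu$ is independent of the network, then for every $i$,*
$$\Pr\big[\mathcal E_{\ell-1},\ i\text{ is redundant},\ |\omega_i\cdot\zeta(\xi)|\le b\sqrt k\,\rho(\xi)\big]\le C\sqrt N\,e^{-k}.$$

*Proof.* Write $\omega,\phi,V$ for $\omega_i,\phi_i,V_i$.

*Rescaled points are rarely close.* Let
$$G=\{z:\rho(z)>\gamma,\ |\zeta(z)|\ge a\},\qquad u(z)=\hat\zeta(z)/\rho(z).$$
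For $z,z'\in G$ with scales $\rho,\rho'$,
$$|u(z)-u(z')|^2=\Big(\frac1\rho-\frac1{\rho'}\Big)^2+\frac{|\hat\zeta(z)-\hat\zeta(z')|^2}{\rho\rho'}\ge\frac{|\hat\zeta(z)-\hat\zeta(z')|^2}{\max(\rho,\rho')^2}.$$
By minimality of the scales, the pairs with $\rho,\rho'>\gamma$ and $|z-z'|\le\frac12\max(\rho,\rho')$ have $\mu\otimes\mu$-mass at most $2e^{-40k}$. Lemma 1 therefore shows that
$$\eta:=(\mu\otimes\mu)\{(z,z')\in G^2:|u(z)-u(z')|<a/2\}$$
satisfies $\mathbb E\eta\le2e^{-40k}+Ce^{-cN}\le3e^{-40k}$.

*A high-frequency function that is positive on a half-line.* Let $\beta=3e^{10}/a$, let $\mathrm{He}_k$ be the monic Hermite polynomial, and let $T$ be a standard Gaussian. With $s=\beta t+3\sqrt k$, define
$$\psi(t)=k^{-k/2}\,\mathrm{He}_k(s)\,e^{-s^2/2}=k^{-k/2}\,\mathbb E\big[(-\mathrm iT)^ke^{\mathrm iTs}\big].$$
Since $\mathbb E|T|^k\le k^{k/2}$, we have $|\psi|\le1$. All zeros of $\mathrm{He}_k$ lie in $[-2\sqrt k,2\sqrt k]$, so $\mathrm{He}_k(s)\ge k^{k/2}$ for $s\ge3\sqrt k$. Hence
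$$\psi\ge0\ \text{ on }[0,\infty),\qquad\psi\ge e^{-8k}\ \text{ on }[0,\sqrt k/\beta].\tag{3}$$

Put $\psi_\omega(z)=1_G(z)\,\psi(\omega\cdot u(z))$. Condition on the earlier layers and on the rows of $W_\ell$ other than $\omega$. For a unit vector $v\in L^2(\mu)$ and a fixed value of $T$,
$$\mathbb E_\omega\Big|\int_Ge^{\mathrm i\beta T\omega\cdot u}\,v\,d\mu\Big|^2=\iint_{G^2}e^{-\beta^2T^2|u(z)-u(z')|^2/2}\,v(z)v(z')\,d\mu\,d\mu\le\sqrt\eta+e^{-e^{20}T^2}.$$
The last step applies Cauchy–Schwarz to the close pairs. Now use Minkowski's inequality and the identity $\mathbb E[|T|^ke^{-\lambda T^2/2}]=(1+\lambda)^{-(k+1)/2}\,\mathbb E|T|^k$. They give
$$\big(\mathbb E_\omega\langle\psi_\omega,v\rangle^2\big)^{1/2}\le\eta^{1/4}+e^{-10k}.$$
Let $\Pi$ be the orthogonal projection onto $V$. Summing over an orthonormal basis of $V$, we obtain
$$\big(\mathbb E_\omega\|\Pi\psi_\omega\|_\mu^2\big)^{1/2}\le C\sqrt N\,(\eta^{1/4}+e^{-10k}).$$

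*Testing the neuron.* If $i$ is redundant, then
$$\langle\phi,\psi_\omega\rangle\le e^{-10k}+\|\phi\|_\mu\|\Pi\psi_\omega\|_\mu.$$
On $\mathcal E_{\ell-1}$ we have $\mathbb E_\omega\|\phi\|_\mu^2\le9^L$. By Cauchy–Schwarz in $\omega$ and Jensen's inequality for $\eta^{1/4}$,
$$\mathbb E\big[1_{\mathcal E_{\ell-1}}1_{i\text{ redundant}}\,\langle\phi,\psi_\omega\rangle\big]\le C\sqrt N\,e^{-10k}.\tag{4}$$

Set $b=a/\beta$. By (3), $\phi\psi_\omega\ge0$ everywhere. Moreover, $\phi\psi_\omega\ge e^{-9k}$ at every $z\in G$ with
$$e^{-k}\le\omega\cdot\zeta(z)\le b\sqrt k\,\rho(z).$$
By (4), the part of the event in the lemma on which $\xi$ is such a point has probability at most $C\sqrt Ne^{-k}$.

Since $\sigma(\omega\cdot\zeta)-\sigma(-\omega\cdot\zeta)=\omega\cdot\zeta\in V$, redundancy is invariant under $\omega\mapsto-\omega$. So the same bound holds for negative values of $\omega\cdot\zeta(\xi)$.

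Three cases remain.

- The case $|\zeta(\xi)|<a$ has probability at most $Ce^{-cN}$.
- The case $|\zeta(\xi)|\ge a$ and $|\omega\cdot\zeta(\xi)|<e^{-k}$ has probability at most $e^{-k}/a$.
- If $|\zeta(\xi)|\ge a$ and $\rho(\xi)=\gamma$, the event requires $|\omega\cdot\hat\zeta(\xi)|\le\sqrt k\gamma$, which has probability at most $\sqrt k\gamma$.

Each of these is at most $C\sqrt Ne^{-k}$. ∎

## B Proof of the Partition Lemma

Keep $\mu,k,\gamma$ and $\rho(\cdot)$ as above. Let $m=2k/\gamma$, and let $v_1,\dots,v_m$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. Put $\theta(t)=\min(1,\max(0,(1+t)/2))$, so that $\theta(t)+\theta(-t)=1$. For a word $y$ over $\{\pm1\}$ of length $|y|\le m$, define
$$\pi_y(z)=\prod_{j\le|y|}\theta(y_j\,v_j\cdot z/\gamma),\qquad w_y=\int\pi_y\,d\mu.$$

Starting from the empty word, split a word into its two extensions whenever $w_y\ge e^{-83k}$ and $|y|<m$. The leaves of this tree satisfy $\sum_y\pi_y=1$. At most $e^{83k}$ words of each length are split, so there are at most $2me^{83k}\le e^{86k}$ leaves.

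For each leaf with $w_y>0$, draw a center $\xi_y$ from $\pi_y\mu/w_y$. Given $F\ge1$, put
$$\Lambda=4(F+1),\qquad B_y=B(\xi_y,\Lambda\rho(\xi_y)).$$
Call the leaf *tight* if
$$w_y\ge e^{-87k}\qquad\text{and}\qquad\int_{B_y^c}\pi_y\,d\mu\le e^{-Fk}.$$

**Lemma 3.** $\ \mathbb E\sum_{y\text{ leaf, not tight}}w_y\le4e^{-k}$.

*Proof.* Draw $\xi\sim\mu$ independently of $(v_j)$, and then draw $Y\in\{\pm1\}^m$ with probabilities $\pi_Y(\xi)$. Let $Y|t$ be the prefix of $Y$ of length $t$, and let $y^*$ be the leaf that is a prefix of $Y$.

Given $(v_j)$, the word $Y$ begins with $y$ with probability $w_y$. Given also $y^*=y$, the point $\xi$ has the law of $\xi_y$. So it suffices to bound the probability that $y^*$, with center $\xi$, is not tight. Note that given $\xi$, the pairs $(v_j,Y_j)$ are independent and identically distributed.

*The leaf is deep.* For each of the $2k+2\le e^k$ possible scales $\rho$, put $t=2k/\rho$ and
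$$q_\rho(y)=\int\prod_{j\le t}\big(1+e^{-y_jv_j\cdot z/\rho}\big)^{-1}d\mu(z),\qquad|y|=t.$$
These numbers sum to one over the words of length $t$. Hence $\Pr[w_{Y|t}<e^{-2k}q_\rho(Y|t)]\le e^{-2k}$. Outside an event of probability $e^{-k}$, we therefore have
$$w_{Y|t}\ge e^{-2k}q_\rho(Y|t)\quad\text{for every scale.}\tag{5}$$

Now condition on $\xi$, and take $\rho=\rho(\xi)$ and $t=2k/\rho$. We claim that
$$\mathbb E\,e^{-Y_1v_1\cdot z/\rho}\le20\rho\qquad\text{for all }z\in B(\xi,\rho).\tag{6}$$
For $\rho=2$, the left side is at most $\mathbb Ee^{|T|/2}\le2e^{1/8}$, where $T$ is a standard Gaussian.

For $\rho\le1$, write $z=\lambda\xi+z^\perp$ with $z^\perp\perp\xi$. Then $\lambda\in[\frac12,1]$ and $|z^\perp|\le\rho$. The variable $v_1\cdot z^\perp$ is independent of $(v_1\cdot\xi,Y_1)$ and contributes a factor at most $e^{1/2}$. Also, $Y_1v_1\cdot\xi\ge|v_1\cdot\xi|-2\gamma$ and $\gamma\le\rho$. So the left side of (6) is at most
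$$e^{5/2}\,\mathbb Ee^{-|T|/(2\rho)}\le4e^{5/2}\rho/\sqrt{2\pi}\le20\rho.$$

Restrict the integral defining $q_\rho$ to $B(\xi,\rho)$, which has mass at least $e^{-40k}$. Jensen's inequality and (6) give
$$\mathbb E\big[1/q_\rho(Y|t)\big]\le e^{40k}(1+20\rho)^{2k/\rho}\le e^{80k}.$$
Thus $q_\rho(Y|t)\ge e^{-81k}$ outside an event of probability $e^{-k}$. Together with (5), this gives $w_{Y|t}\ge e^{-83k}$, and hence $|y^*|\ge t$.

*The leaf is localized.* The hyperplane $v_j^\perp$ separates a point $z$ from $\xi$ with probability at least $|z-\xi|/4$. When it does, independent bits drawn for $z$ and $\xi$ by the rule $\theta$ differ with probability at least $\frac12$. So for $|z-\xi|>\Lambda\rho$,
$$\mathbb E\,\pi_{Y|t}(z)\le(1-|z-\xi|/8)^t\le e^{-(F+1)k}.$$
By Markov's inequality, the integral of $\pi_{Y|t}$ outside $B(\xi,\Lambda\rho)$ is at most $e^{-Fk}$, except with probability $e^{-k}$. When $|y^*|\ge t$, we have $\pi_{y^*}\le\pi_{Y|t}$, so the same bound holds for the leaf.

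*The leaf is heavy.* The leaves with $w_y<e^{-87k}$ have total weight at most $e^{86k}e^{-87k}=e^{-k}$.

Adding the four failure probabilities proves the lemma. ∎

## C Proof That the Outer Weights Can Be Bounded

A *gate system of size $D\ge1$* is a deterministic map $\Psi:\mathbb R^m\to[0,1]^J$, with $J$ finite and $m\le D$, that is $D$-Lipschitz, satisfies $|\Psi|\le D$, and has one coordinate identically equal to $1$. Its *gates* are the coordinates of $z\mapsto\Psi(Az)$, where $A$ is a standard Gaussian $m\times(d+1)$ matrix independent of the network.

We use two facts about gate systems.

- The tensor product of systems of sizes $D$ and $D'$, with independent matrices, has size at most $2DD'$.
- The functions $\pi_y$, over all words $y$, are the gates of a system of size at most $(m+1)^2/\gamma\le e^{Ck}$ that does not depend on $\mu$. Indeed, for each length they form a product probability vector, whose change in $\ell^1$ is at most the sum of the $\ell^1$ changes of its factors.

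Let $\mathcal G_\ell(\Psi,R)$ be the set of linear combinations of the products
$$(\text{a gate})\times(\text{a coordinate of }\zeta_0,\dots,\zeta_\ell)$$
whose coefficients have $\ell^1$ norm at most $R$. On $\mathcal E$, these functions are bounded by $3^LR$. Define the random variable
$$\Delta_\ell(\mu;\Psi,R)=1_{\mathcal E}\,\sup_{|f|\le1}\big(\operatorname{dist}_\mu(f,\mathcal G_\ell(\Psi,R))-\operatorname{dist}_\mu(f,U_\ell)\big)_+.$$
The supremum over $f$ allows us to use targets that depend on the network.

Call $\mu$ *$K$-regular* if $\mu(|u\cdot z|\le t)\le Kt^\alpha$ for all unit vectors $u$ and all $t>0$.

**Proposition 3.** *For each $0\le\ell\le L$ there is a constant $C_\ell$ with the following property. If $d+1\le N\le K$ and $N\ge C_\ell\log K$, then there is a gate system $\Psi$ of size at most $K^{C_\ell}$ such that every $K$-regular $\mu$ satisfies*
$$\mathbb E\,\Delta_\ell(\mu;\Psi,K^{C_\ell})^2\le K^{-2}.$$

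*Proof.* We use induction on $\ell$.

For $\ell=0$, the projection $u\cdot z$ of $f$ onto $U_0$ has norm at most one. Regularity gives $\|u\cdot z\|_\mu\ge|u|(2K)^{-1/\alpha}/\sqrt2$. So $u$ has $\ell^1$ norm at most $K^{C_0}$, and $\Delta_0=0$ with the single gate $1$.

Now let $\ell\ge1$.

*Parameters.* Put $F=180C_{\ell-1}+111$, which fixes $\Lambda$. Put
$$\kappa=\frac{b^2}{8\cdot9^L\Lambda^2},\qquad k=\lceil C_*\log K\rceil,\qquad\vartheta=e^{-\kappa k},\qquad K'=e^{90k},\qquad R'=(K')^{C_{\ell-1}}.$$
The constant $C_*$ is chosen large after $\kappa$ is fixed. In particular, $K\le e^k$ and $\vartheta\le\frac12$. The constant $C_\ell$ is chosen last, large enough that Lemma 2 applies and that the induction hypothesis applies with $K'$.

Let $\Psi'$ be the gate system that the induction hypothesis gives for $K'$. Let $\Psi$ be its tensor product with the system $(\pi_y)$. Build the tree and the centers of Appendix B for $\mu$, independently of the network and of the matrix of $\Psi'$.

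For a tight leaf $y$, let
$$w_y'=\int_{B_y}\pi_y\,d\mu,\qquad\nu_y=1_{B_y}\pi_y\,\mu/w_y'.$$
Then $w_y'\ge e^{-88k}$, so $\nu_y\le e^{88k}\mu$ and $\nu_y$ is $K'$-regular. Write $\Delta_y=\Delta_{\ell-1}(\nu_y;\Psi',R')$. Conditioning on the tree and the centers gives
$$\mathbb E\sum_{y\text{ tight}}w_y\Delta_y^2\le e^{-180k}.\tag{7}$$

*Good leaves.* Let $I$ be the set of redundant indices of layer $\ell$ with respect to $\mu$. For a tight leaf $y$, put
$$S_i=\{z\in B_y:|\omega_i\cdot(\zeta(z)-\zeta(\xi_y))|\ge b\sqrt k\,\rho(\xi_y)\}.$$
Let $Q_i$ be the sum of the squares of an orthonormal basis of $V_i+\{\text{constants}\}$ in $L^2(\nu_y)$. This function does not depend on $\omega_i$, and $\int Q_i\,d\nu_y\le CN$. Every $v$ in that space satisfies $v^2\le Q_i\|v\|_{\nu_y}^2$ almost everywhere with respect to $\nu_y$.

Call a tight leaf *good* if both of the following hold:

- **(G1)** $|\omega_i\cdot\zeta(\xi_y)|>b\sqrt k\,\rho(\xi_y)$ for every $i\in I$.
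- **(G2)** $\sum_{i=1}^N\int_{S_i}Q_i\,d\nu_y\le\vartheta^2$.

Choose a leaf $y$ with probability $w_y$. Its center has law $\mu$ and is independent of the network. By Lemma 2, the probability that $\mathcal E$ holds and (G1) fails is at most $CN^{3/2}e^{-k}$.

On $\mathcal E_{\ell-1}$, every $z\in B_y$ satisfies $|\zeta(z)-\zeta(\xi_y)|\le3^L\Lambda\rho(\xi_y)$. The Gaussian tail bound then gives $\Pr_{\omega_i}[z\in S_i]\le2\vartheta^4$. Since $Q_i$ does not depend on $\omega_i$, the sum in (G2) has conditional expectation at most $CN^2\vartheta^4$.

Combining these estimates with Markov's inequality and Lemma 3, we get
$$\mathbb E\Big[1_{\mathcal E}\sum_{y\text{ not good}}w_y\Big]\le CN^2(e^{-k}+\vartheta^2).\tag{8}$$
The set of good leaves does not depend on the target.

*Linearizing the redundant neurons.* Assume $\mathcal E$, and fix $f$ with $|f|\le1$. Let
$$h=u+\sum_ia_i\phi_i,\qquad u\in U_{\ell-1},$$
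be the projection of $f$ onto $U_\ell$ in $L^2(\mu)$. Then $\|h\|_\mu\le1$ and $\|f-h\|_\mu\le1$.

Put $h^+=\sum_{i\notin I}a_i\phi_i$. By (2), its coefficients over the coordinates of $\zeta_\ell$ have $\ell^1$ norm at most $N^{3/2}e^{10k}$. For large $C_*$, both this norm and $\sup|f-h^+|$ are at most $e^{11k}$.

For a good leaf $y$, define
$$u_y=u+\sum_{i\in I}a_i\,1_{\{\omega_i\cdot\zeta(\xi_y)>0\}}\;\omega_i\cdot\zeta\ \in U_{\ell-1},\qquad h_y=h^++u_y.$$
Let $S=\bigcup_{i\in I}S_i$. By (G1), each $\omega_i\cdot\zeta$ with $i\in I$ has the same sign on $B_y\setminus S$ as at $\xi_y$. Hence $h_y=h$ on $B_y\setminus S$.

On $S$ we have no bound on the coefficients of $h_y$. But $h_y$ belongs to $V_i$ for every $i\in I$, so (G2) gives
$$\|1_Sh_y\|_{\nu_y}\le\vartheta\|h_y\|_{\nu_y}\le\vartheta(1+\|f-h_y\|_{\nu_y}),\qquad\|1_Sf\|_{\nu_y}\le\|1_S\|_{\nu_y}\le\vartheta.$$
It follows that $\|f-h_y\|_{\nu_y}\le\|f-h\|_{\nu_y}+2\vartheta+\vartheta\|f-h_y\|_{\nu_y}$. Therefore
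$$\|f-h_y\|_{\nu_y}\le(1+2\vartheta)\|f-h\|_{\nu_y}+4\vartheta.$$

Now apply the definition of $\Delta_y$ to the target $e^{-11k}(f-h^+)$, comparing with $e^{-11k}u_y\in U_{\ell-1}$. We obtain $g_y'\in\mathcal G_{\ell-1}(\Psi',e^{11k}R')$ such that $g_y=h^++g_y'$ satisfies
$$\|f-g_y\|_{\nu_y}\le(1+2\vartheta)\|f-h\|_{\nu_y}+4\vartheta+e^{11k}\Delta_y.\tag{9}$$
Also, $|f-g_y|\le e^{12k}R'$ on the whole sphere.

*Gluing.* Put $g_y=0$ for the leaves that are not good, and let $g=\sum_y\pi_yg_y$, summed over all leaves. Then $g\in\mathcal G_\ell(\Psi,e^{98k}R')$. By convexity, $(f-g)^2\le\sum_y\pi_y(f-g_y)^2$. Integrating gives
$$\|f-g\|_\mu^2\le\sum_{y\text{ not good}}w_y+e^{86k}e^{-Fk}(e^{12k}R')^2+\sum_{y\text{ good}}w_y'\|f-g_y\|_{\nu_y}^2.$$
The middle term accounts for the mass outside the balls $B_y$. It equals $e^{-k}$ by the choice of $F$.

We have $\sum_yw_y'\le1$ and $\sum_yw_y'\|f-h\|_{\nu_y}^2\le\|f-h\|_\mu^2$. So (9) and Minkowski's inequality yield
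$$\|f-g\|_\mu-\|f-h\|_\mu\le\Big(\sum_{y\text{ not good}}w_y\Big)^{1/2}+e^{-k/2}+6\vartheta+e^{11k}\Big(\sum_{y\text{ tight}}w_y\Delta_y^2\Big)^{1/2}.$$
The right side does not depend on $f$. By (7) and (8), its second moment on $\mathcal E$ is at most $K^{-2}$ when $C_*$ is large. Finally, $e^{98k}R'$ and the size of $\Psi$ are at most $K^{C_\ell}$ when $C_\ell$ is large. ∎

## D Proof of the Inverse Approximation Theorem

We identify $g\in\mathcal H$ with its homogeneous form $z\mapsto\int a(\omega)\sigma(\omega\cdot z)\,d\tau_d(\omega)$. By Cho and Saul (2009), the reproducing kernel on the sphere is
$$\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi(d+1)}=\sum_{n\ge0}\lambda_nt^n,\qquad t=z\cdot z'.$$
The second derivative of the numerator is $(1-t^2)^{-1/2}=\sum_jc_jt^{2j}$, where $c_j=\binom{2j}{j}4^{-j}\ge1/(2j+1)$. Hence $\lambda_n\ge0$, $\sum_n\lambda_n\le1$, and
$$\lambda_n\ge\frac{1}{2\pi(d+1)(n+1)^3}\qquad\text{for even }n.\tag{10}$$
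For a tensor $T$ of even order $n$ and Frobenius norm $|T|$, the function $\langle T,z^{\otimes n}\rangle$ thus has RKHS norm at most $|T|/\sqrt{\lambda_n}$.

Let $\mathcal C=\{z\in\mathbb S^d:z_{d+1}\ge(1+r^2)^{-1/2}\}$.

**Lemma 4.** *Let $d+1\le N\le D$, and let $\Psi$ be a gate system of size at most $D$. Let $g$ be a random element of $\mathcal G_L(\Psi,D)$ whose coefficients are measurable and vanish off $\mathcal E$. Then some $g^*$ with $\|g^*\|_{\mathcal H}\le D^C$ satisfies $|g^*-\mathbb Eg|\le1/D$ on $\mathcal C$.*

*Proof.* For a polynomial $p=\sum_n\langle T_n,z^{\otimes n}\rangle$ with symmetric tensors $T_n$, put $[p]=\sum_n|T_n|$. This norm is submultiplicative, and it bounds $|p|$ on the sphere.

*Approximation by a polynomial.* Stack $A$ and $W_1$ into a Gaussian matrix $\Gamma$ with at most $2D$ rows. The gates, and their products with the hidden neurons, are the coordinates of $\Phi(\Gamma z)$. Here $\Phi$ is a map that depends only on $W_2,\dots,W_L$.

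Modify $\Phi$ by projecting its last $N$ arguments onto the ball of radius $3\sqrt N$, and by setting $\Phi=0$ if $\|W_j\|_{\rm op}>3\sqrt N$ for some $j\ge2$. This changes nothing on $\mathcal E$, and it makes $\Phi$ bounded by $D^C$ and $D^C$-Lipschitz. We can write
$$g(z)=\langle a_0,\Phi(\Gamma z)\rangle+\sum_{j=1}^{d+1}z_j\langle a_j,\Phi(\Gamma z)\rangle$$
with random vectors $|a_j|\le D$.

Let $\Phi=\sum_n\Phi_n$ be the decomposition by Hermite degree. For unit $z$, the vector $\Gamma z$ is standard Gaussian, so $b_n=\mathbb E|\Phi_n(\Gamma z)|^2$ does not depend on $z$. We have
$$\sum_n(1+n)b_n=\mathbb E|\Phi|^2+\mathbb E|\nabla\Phi|^2\le D^C.$$
Mehler's formula gives
$$\mathbb E\langle\Phi_n(\Gamma z),\Phi_n(\Gamma z')\rangle=b_n(z\cdot z')^n.$$
So $z\mapsto\mathbb E\langle a_j,\Phi_n(\Gamma z)\rangle$ has norm at most $D$ in the RKHS of this kernel. It therefore equals $\langle T,z^{\otimes n}\rangle$ for some $T$ with $|T|\le D\sqrt{b_n}$.

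By Cauchy–Schwarz, the degrees above $n_0$ contribute at most $D^C/\sqrt{n_0}$ to $\mathbb Eg(z)$. Truncating, we get a polynomial $p$ with $\deg p\le D^C$, $[p]\le D^C$ and $|p-\mathbb Eg|\le1/(2D)$ on the sphere.

*Removing the odd part.* Define the odd polynomial
$$\chi(t)=t\sum_{j<n_1}c_j(1-t^2)^j.$$
For $t\in(0,1]$, the corresponding infinite series equals $1$. Since $c_j$ is decreasing, $0\le1-\chi(t)\le(1-t^2)^{n_1}$. Also, $[\chi(z_{d+1})]\le2^{n_1}$.

Take $n_1=\lceil C\log D\rceil$, and put
$$g^*=p_{\rm even}+\chi(z_{d+1})\,p_{\rm odd}.$$
Then $|g^*-p|\le1/(2D)$ on $\mathcal C$. The polynomial $g^*$ is even, and its degree and $[g^*]$ are at most $D^C$. By (10), $\|g^*\|_{\mathcal H}\le D^C$. ∎

**Proof of Theorem 1.** When $L=1$, adding features only enlarges the span. So we may replace both $N$ and $K$ by a fixed large power of $\lceil K\rceil$. We may thus assume the width condition for every $L$.

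*Passing to the sphere.* Let $s(x)=|(x,1)|$ and $Z=\int s^2\,d\mathbb P\in[1,1+r^2]$. Let $\mu$ be the image of $s^2\mathbb P/Z$ under $x\mapsto z=(x,1)/s(x)$. It is supported on $\mathcal C$. For every $h$ that is positively homogeneous of degree one,
$$\|f-h((x,1))\|_{L^2(\mathbb P)}=\sqrt Z\,\|f/s-h\|_\mu.$$
If $\mathbb P$ is $K$-regular, then $\mu$ is $CK$-regular. The inverse map $z\mapsto x$ is $C$-Lipschitz on $\mathcal C$. So if $\mathbb P$ is $\eta$-spread, then every ball of radius $c$ has $\mu$-mass at most $C\eta$.

After replacing $f$ by $f/s$, $\epsilon$ by $\epsilon/\sqrt Z$ and $K$ by a fixed power of $K$, it therefore suffices to prove the theorem in $L^2(\mu)$. The width condition gives $\Pr[\mathcal E^c]\le1/(4K)$.

We claim that, for some gate system $\Psi$ of size at most $K^C$, there is an event $\mathcal A\subset\mathcal E$ of probability at least $1/(2K)$ on which
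$$\operatorname{dist}_\mu(f,\mathcal G_L(\Psi,K^C))\le\epsilon+1/(2K).\tag{11}$$

*Regular case.* Apply Proposition 3 with $K^4$ in place of $K$. Markov's inequality gives $\Pr[\Delta_L>1/(2K)]\le1/(4K)$. Since $\mathcal V_{L,N}\subset U_L$, the claim follows.

*Spread case.* Take $k=\lceil C_*\log K\rceil$. If the exponent in the spread hypothesis is large compared with $C_*$, then $\rho(z)\ge c$ for every $z$. On $\mathcal E_{\ell-1}$, the variable $\omega_i\cdot\zeta(\xi)$ is conditionally Gaussian with variance at most $9^L$. Lemma 2 then gives
$$\Pr[\mathcal E,\ i\text{ is redundant}]\le C\sqrt Ne^{-k}+2e^{-ck}.$$
For large $C_*$, the probability that $\mathcal E$ holds and some neuron of some layer is redundant is at most $1/(4K)$.

Suppose that $\mathcal E$ holds and that no neuron is redundant. Let $h$ be the projection of $f$ onto $\mathcal V_{L,N}$. By (2), its coefficients in the last layer are at most $e^{10k}$. Subtracting these terms leaves a function of norm at most $e^{11k}$. Repeating this for each earlier layer bounds all the coefficients by $e^{11Lk}$. This proves the claim with the single gate $1$.

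*Averaging.* On $\mathcal A$, let $g_0$ attain the distance in (11). Choose the minimizing coefficient vector of least Euclidean norm, so that the choice is measurable. Put $g=1_{\mathcal A}\,g_0/\Pr[\mathcal A]$. Since $f$ is deterministic, convexity gives
$$\|f-\mathbb Eg\|_\mu\le\epsilon+1/(2K).$$
The coefficients of $g$ have $\ell^1$ norm at most $2K^{C+1}$. Lemma 4, with $D\ge2K$ a suitable fixed power of $K$, completes the proof. ∎

## E Proofs of the Separations

We use the sign-change argument of Daniely (2017). Suppose that a sine wave of amplitude one has $n$ full periods on an interval, and that a continuous function $p$ vanishes identically or has at most $j$ zeros there. Then $p$ does not change sign on at least $n-j$ of the periods. On half of each such period, its sign is opposite to that of the wave, or it is zero. So the mean squared difference between the two functions is at least
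$$\tfrac14(1-j/n).\tag{12}$$

**Proof of Proposition 1.** For independent $x,x'\sim\mathbb P$, we have $\mathbb E|x-x'|^2=2/3$. Hoeffding's inequality gives $\Pr[|x-x'|\le\frac12]\le e^{-c_1d}$ for an absolute constant $c_1>0$. In particular, $\mathbb P$ is $e^{-c_1d/2}$-spread for $\alpha=\frac14$.

Suppose that the conclusion fails. For small $c$, Theorem 1 applies with $r=1$ and $K=e^{cd}$. It gives $g$ with
$$\|g\|_{\mathcal H}\le e^{Ccd},\qquad\|f-g\|\le\tfrac13+o(1).$$

Split the kernel at degree $d$. This writes $g(x)=s(x)(p(z)+q(z))$, where $p$ is a polynomial of degree at most $d$, and $q$ has norm at most $\|g\|_{\mathcal H}$ for the kernel $\sum_{n>d}\lambda_n(z\cdot z')^n$. Bounding the operator norm of that kernel by its Hilbert–Schmidt norm gives
$$\|q\|^2\le\|g\|_{\mathcal H}^2\big(\mathbb E(z\cdot z')^{2d}\big)^{1/2}.$$
Here $z\cdot z'\ge0$, and $z\cdot z'$ is bounded away from $1$ when $|x-x'|>\frac12$. So the expectation is $e^{-\Omega(d)}$, and $\|q\|=o(1)$ when $c$ is small.

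Fix $x_2,\dots,x_d$. As a function of $x_1$, we can write $s^dp(z)=P_1+sP_2$ with polynomials of degrees at most $d$ and $d-1$. Its zeros are zeros of $P_1^2-s^2P_2^2$. This polynomial has degree at most $2d$. It is nonzero unless $P_1=P_2=0$, because $s^2$ is a quadratic in $x_1$ with simple complex roots.

The target has $d^2$ periods in $x_1$. So (12) gives $\|f-sp\|^2\ge\frac14(1-2/d)$. Hence $\|f-g\|\ge\frac12-o(1)$, a contradiction. ∎

**Proof of Proposition 2.** (a) With probability $1/16$, both features have a bias larger than the absolute value of their slope. They are then affine on $[-1,1]$, and almost surely they span all affine functions.

Every $g\in\mathcal H$ is $\|g\|_{\mathcal H}$-Lipschitz, so its standard deviation under $\mathbb P$ is at most $s\|g\|_{\mathcal H}$. The standard deviation of $f$ is $1/\sqrt3$. Thus $\|f-g\|\le\frac14$ forces $s\|g\|_{\mathcal H}\ge\frac14$.

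(b) With probability $1-e^{-\Omega(n)}$, at least $m=50n$ of the frequencies lie in $[-1,1]$. Interpolate $\omega\mapsto\sin(\omega x)$ by a polynomial at $m$ of them, and evaluate the interpolant at $\omega=\pi n$. The result is a linear combination of the features. For $|x|\le1$, its error is at most
$$(\pi n+1)^m/m!\le4^{-m}.$$

On the other hand, a function $g$ of norm $R$ in the RKHS of these features satisfies
$$|g^{(j)}|\le R\,(\mathbb E\omega^{2j})^{1/2}\le R\,j^{j/2}.$$
Take $j=\lfloor n/2\rfloor$. The Taylor polynomial of $g$ of degree $j-1$ is within $R(e/\sqrt j)^j$ of $g$ on $[-1,1]$. By (12), it is at distance at least $1/\sqrt8$ from $f$. So $\|f-g\|\le\frac14$ forces
$$R\ge\tfrac1{10}(\sqrt j/e)^j=e^{\Omega(n\log n)}.\qquad∎$$
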